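# A short proof for the recovery of causal structures from low-order conditional independences

Claude

*Autonomous unpublished manuscript*

## Abstract

Wienöbst showed that the DAGs faithful to the conditional independences up to a fixed order $k$ are represented by a single CPDAG, and that a simple deletion rule followed by the Meek rules computes it. From the same rule he derived the OPPC algorithm, a variant of the PC algorithm. This paper gives one short correctness proof for both algorithms. The hardest part of the original argument, a rerouting of d-connecting paths, is replaced by an induction along a topological sorting. The case distinctions for incompatible nodes are no longer needed.

## 1 Introduction

Causal relationships are commonly modelled by directed acyclic graphs (DAGs). Constraint-based algorithms, such as the PC algorithm [10], infer these graphs from conditional independences (CIs). Tests with large conditioning sets are unreliable, so it is natural to ask what the CIs of order at most $k$ reveal.

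The DAGs that agree with such CIs may differ in their skeletons and in their v-structures. Wienöbst [13] proved that their union is nevertheless a CPDAG and gave an algorithm that finds it. The algorithm was later published with Liśkiewicz under the name LOCI [14]. Building its deletion rule into the PC algorithm yields the OPPC algorithm, the main application in [13]. Both algorithms are short, but their analysis is considerably longer.

### 1.1 Main results

We give a simpler proof of the two central theorems of [13], under the original hypotheses.

1. For every $k$, LOCI returns the union of all faithful DAGs. This graph is a CPDAG, and its consistent extensions are exactly the edge maximal faithful DAGs. This is our Theorem 5.3, and Theorem 6.5 with Corollaries 6.1 and 6.2 in [13].
2. Given all CIs of a DAG, OPPC returns the CPDAG of that DAG. This is our Theorem 6.1, and Theorem 7.3 in [13].

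The main difficulty is to show that edges which survive the deletion rule can be added to a faithful DAG without destroying an independence. To check that $(u \perp\!\!\!\perp v \mid Z)$ is preserved, we look at the last node of $Z\cup\{u,v\}$ in a topological sorting. If this node lies in $Z$, the statement is determined by three statements of lower order, through a formula that does not depend on the DAG. If it is $u$ or $v$, only the edges into this node need attention, and these are exactly what the deletion rule controls.

We use two outside results, the classical theorems of Verma and Pearl and of Meek. Both are also used in [13]. Everything else is proved here.

### 1.2 Structure of the paper

Section 2 fixes the notation, and Section 3 recalls the algorithms and the earlier proofs. Section 4 shows that either algorithm is correct once it has found the skeleton of a faithful DAG. This condition is verified for LOCI in Section 5 and for OPPC in Section 6. Section 7 compares the proofs.

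## 2 Preliminaries

The two lemmas of this section are standard, and [13] uses facts of this kind without proof. We prove them for completeness.

### 2.1 Graphical background

A *graph* on a set $V$ of $n$ nodes is a set of *arcs* $a\to b$ with $a\ne b$. Two opposite arcs form an *undirected edge* $a-b$. An arc whose opposite is absent is a *directed edge*. Inclusions and unions of graphs refer to arcs. The *skeleton* records which pairs of nodes are adjacent. A *v-structure* is a pair of directed edges $a\to c\leftarrow b$ with $a,b$ distinct and nonadjacent. A *consistent extension* of a graph $G$ is a DAG $D\subseteq G$ with the same skeleton and v-structures as $G$.

A path in a DAG is *causal* if all its edges point forward. A *topological sorting* numbers the nodes $1,\dots,n$ so that $a<b$ for every arc $a\to b$.

### 2.2 Open ways

A *way* in a DAG is a sequence $x_0,\dots,x_m$, with $m\ge 0$, in which consecutive nodes are adjacent. Nodes and edges may repeat. An inner position $i$ is a *collider* if $x_{i-1}\to x_i\leftarrow x_{i+1}$.

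Distinct nodes $u,v\notin Z$ are *d-connected* given $Z$ if some path between them has the following property:

$(\ast)$ Every non-collider is outside $Z$, and every collider is in $Z$ or has a descendant in $Z$.

Otherwise they are *d-separated*. We work with a well-known reformulation (see [3, 9]).

**Definition 2.1.** A way is *$Z$-open* if $x_i\in Z$ holds exactly at its colliders. We write $u\sim_Z v$ if there is a $Z$-open way from $u$ to $v$.

This relation is symmetric. Note that $u\sim_Z v$ implies $u,v\notin Z$, and that $u\sim_Z u$ for all $u\notin Z$.

**Lemma 2.1.** *Distinct nodes $u,v\notin Z$ are d-connected given $Z$ iff $u\sim_Z v$.*

*Proof.* Take a path with $(\ast)$. At each collider outside $Z$, insert a trip along a shortest causal path to $Z$ and back. The resulting way is $Z$-open.

Conversely, an open way satisfies $(\ast)$. Take a shortest way from $u$ to $v$ with $(\ast)$. If a node $x$ occurs twice, cut out the part in between. If $x$ is now a non-collider, it was one at one of the two occurrences, so $x\notin Z$. If $x$ is now a collider, then either it was one at the first occurrence, or the removed part begins with an edge out of $x$. In the latter case, by acyclicity, that part leads causally from $x$ to a collider. So the shorter way satisfies $(\ast)$, a contradiction. Hence the shortest way is a path. □

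We will use two immediate observations.

- **(O1)** If $u\sim_Z x$, and some $Z$-open way from $x$ to $y$ begins with an edge out of $x$, then $u\sim_Z y$. Indeed, joining the two ways creates no collider.
- **(O2)** In any topological sorting, the largest node on a $Z$-open way from $u$ to $v$ belongs to $Z\cup\{u,v\}$. Indeed, each inner occurrence of this node is a collider.

### 2.3 Markov equivalence

Two DAGs are *Markov equivalent* if they have the same d-separations. We write $[D]$ for the class of $D$. The union $D^*$ of its members is the *CPDAG* of $D$. The *pattern* $P(D)$ arises from $D$ by making every edge undirected that is in no v-structure.

**Theorem 2.1** ([12]). *Two DAGs are Markov equivalent iff their skeletons and their v-structures coincide.*

The *Meek rules* orient an undirected edge $i-j$ as $i\to j$ in the following situations, where arrows denote directed edges.

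- **R1:** There is $h\to i$ with $h,j$ nonadjacent.
- **R2:** There is $i\to h\to j$.
- **R3:** There are $i-h\to j$ and $i-h'\to j$ with $h,h'$ distinct and nonadjacent.

**Theorem 2.2** ([6]). *Exhaustive application of the Meek rules turns $P(D)$ into $D^*$.*

The algorithms may orient additional edges before these rules are applied. This does no harm.

**Lemma 2.2.** *If $D^*\subseteq H\subseteq P(D)$, then exhaustive application of the Meek rules turns $H$ into $D^*$.*

*Proof.* Let $G$ be the result. No step removes an arc $j\to i$ of a member of $[D]$, because that member would then have a cycle or a v-structure not directed in $P(D)$. Hence $D^*\subseteq G$.

Now run the rules on $P(D)$, which contains $G$. This run ends in $D^*$. Suppose it removes an arc of $G$, and let $j\to i$ be the first such arc. Then $i-j$ is undirected in $G$, and the directed edges in the premise of the rule are directed in $G$ too. No rule applies to $G$, so the rule is R3, and one of $i-h$, $i-h'$ is directed in $G$. By R2, neither is directed away from $i$. By R1, both are then directed towards $i$. Thus $h\to i\leftarrow h'$ is a v-structure of $D$ and was already directed in $P(D)$, a contradiction. Hence $G\subseteq D^*$. □

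### 2.4 Sets of independences

Fix $k\ge0$ and a set $\mathcal I$ of CIs $(u\perp\!\!\!\perp v\mid Z)$ with $u\neq v$, $Z\subseteq V\setminus\{u,v\}$ and $|Z|\le k$. The order of $u$ and $v$ is immaterial. A DAG is *faithful* if its d-separations with $|Z|\le k$ are exactly the members of $\mathcal I$.

Let $\mathcal F$ be the set of faithful DAGs. As in [13], we assume that $\mathcal I$ is *DAG-representable*, that is, $\mathcal F\ne\emptyset$. The inclusion-maximal members of $\mathcal F$ are called *edge maximal*. The *representation* of $\mathcal F$ is the smallest graph containing all its members, which is their union.

For $|Z|\le k$, Lemma 2.1 shows that $\sim_Z$ is the same in all faithful DAGs and can be read off $\mathcal I$. Unless another DAG is specified, $\sim_Z$ denotes this common relation.

## 3 Previous work

### 3.1 Marginal independences

For $k=0$, let $\mathrm{Bd}(a)=\{u : u\sim_\emptyset a\}$. Pearl and Wermuth [8] and Textor et al. [11] construct faithful DAGs from the inclusions $\mathrm{Bd}(a)\subseteq \mathrm{Bd}(b)$. The construction is proved correct in Section 5 of [13]. Markham et al. [5] describe the edge insertions and reversals that preserve all marginal independences.

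### 3.2 Independences of order at most $k$

For general $k$, the following procedure is Algorithm 5 of [13] (see also [14]).

> **Algorithm 1 (LOCI).**
> 1. Start with the complete undirected graph. For every $(i\perp\!\!\!\perp j\mid Z)\in\mathcal I$, remove $i\to j$ and $j\to i$.
> 2. For every $(i\perp\!\!\!\perp j\mid Z)\in\mathcal I$ and every $c\notin Z\cup\{i,j\}$ with $i\sim_Z c\sim_Z j$, remove $c\to i$ and $c\to j$.
> 3. Apply the Meek rules exhaustively.

The proof in [13] shows that the edge maximal faithful DAGs have the skeleton and v-structures of the graph left after step 2. We keep this plan. Its technical core in [13] consists of Lemma 6.2 and Theorem 6.2. The lemma produces d-connecting paths with a prescribed arrowhead. The theorem uses them to bypass a new edge, treating separately an edge on the path and an edge leading from a collider towards $Z$.

Kocaoglu [2] characterizes the same classes of DAGs through maximal ancestral graphs. His corresponding step (Lemma 3.6 there) also rests on lemmas about paths with prescribed arrowheads.

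We replace this step by the recursion in Lemma 5.2. The recursion is elementary and has familiar relatives: weak transitivity [7], the update formula for partial covariances, and the one-node conditioning operation of Hyttinen et al. [1]. Our contribution is its use in the proof of Theorem 5.1.

### 3.3 Complete independence information

If $\mathcal I$ contains the CIs of all orders, the same deletions can be made during the search of the PC algorithm. This is Algorithm 6 of [13] (see also [15]). Below, $N(i)$ is the set of nodes currently adjacent to $i$.

> **Algorithm 2 (OPPC).**
> 1. Start with the complete undirected graph and $l=0$.
> 2. For each ordered pair $(i,j)$ of currently adjacent nodes, search the sets $Z\subseteq N(i)\setminus\{j\}$ of size $l$ for one with $(i\perp\!\!\!\perp j\mid Z)\in\mathcal I$. As soon as one is found, remove $i\to j$ and $j\to i$. Also remove $c\to i$ and $c\to j$ for every $c\in (N(i)\cup N(j))\setminus(Z\cup\{i,j\})$ with $i\sim_Z c\sim_Z j$.
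> 3. If some adjacent pair $(i,j)$ has $|N(i)\setminus\{j\}|\ge l$, increase $l$ by one and return to step 2.
> 4. Apply the Meek rules exhaustively.

In both algorithms, two nodes can lose their two arcs one at a time, without a separating set being found. Such nodes are called *incompatible* in [13], where they form a separate case in the proofs.

## 4 Excluded arcs

### 4.1 Motivation and definition

The separate case disappears if we follow single arcs instead of pairs of nodes.

**Definition 4.1.** A CI $(u\perp\!\!\!\perp b\mid Z)\in\mathcal I$ *excludes* the arc $a\to b$ if $a=u$ or $u\sim_Z a\sim_Z b$. It excludes arcs into $u$ symmetrically. For $\mathcal S\subseteq\mathcal I$, let $H(\mathcal S)$ be the graph of all arcs that no member of $\mathcal S$ excludes.

Steps 1 and 2 of Algorithm 1 compute exactly $H(\mathcal I)$, the graph called $G_{\mathrm{ep}}$ in [13].

Algorithm 2 reaches step 4 with the graph $H(\mathcal S)$, where $\mathcal S$ consists of the CIs found by its searches. Its restriction to $c\in N(i)\cup N(j)$ makes no difference, since no other node has an arc into $i$ or $j$ left.

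### 4.2 Properties of excluded arcs

Part (a) of the next lemma is the observation of Theorem 4.1 in [13]. Part (b) isolates the argument common to the cases of Theorems 6.4 and 7.2 there.

**Lemma 4.1.** *Let $D\in\mathcal F$, and suppose that $(u\perp\!\!\!\perp b\mid Z)$ excludes $a\to b$.*

*(a) The arc $a\to b$ is not in $D$.*

*(b) If $D$ contains $a\to c\leftarrow b$, then the same CI excludes $c\to b$.*

*Proof.* We have $u\sim_Z a$, $u\not\sim_Z b$ and $a,b\notin Z$. By (O1), no $Z$-open way from $a$ to $b$ in $D$ begins with an edge out of $a$. This proves (a), and in (b) it shows $c\notin Z$. The edge $a\to c$ then gives $u\sim_Z c$ by (O1), and the edge $c\leftarrow b$ gives $c\sim_Z b$. □

Thus a correct skeleton forces correct orientations, whichever CIs were used to obtain it.

**Theorem 4.1.** *Let $\mathcal S\subseteq\mathcal I$, and suppose that $H(\mathcal S)$ has the same skeleton as some $D\in\mathcal F$. Then $D^*\subseteq H(\mathcal S)\subseteq P(D)$, and the Meek rules turn $H(\mathcal S)$ into $D^*$.*

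*Proof.* All members of $[D]$ are faithful, so Lemma 4.1(a) gives the first inclusion. If $a\to c\leftarrow b$ is a v-structure of $D$, then $a\to b$ and $b\to a$ are both excluded by members of $\mathcal S$. By Lemma 4.1(b), so are $c\to b$ and $c\to a$. This gives the second inclusion, and Lemma 2.2 applies. □

## 5 Recovering causal structures from independences of bounded order

In this section $H=H(\mathcal I)$. By Lemma 4.1(a), $H$ contains every faithful DAG. Our goal is to show that the edge maximal ones have the skeleton of $H$.

### 5.1 Surviving arcs and a recursion

The inclusion test of Section 3.1 extends to every order.

**Lemma 5.1.** *An arc $a\to b$ is in $H$ iff*

$$u\sim_Z a\ \Longrightarrow\ u\sim_Z b\qquad\text{for all } u \text{ and all } Z\subseteq V\setminus\{b\}\text{ with } |Z|\le k.$$

*Proof.* A CI $(u\perp\!\!\!\perp b\mid Z)$ that excludes $a\to b$ violates the implication. Conversely, let $u\sim_Z a$ and $u\not\sim_Z b$ with $b\notin Z$. If $a\sim_Z b$, then $(u\perp\!\!\!\perp b\mid Z)$ excludes $a\to b$. Otherwise $(a\perp\!\!\!\perp b\mid Z)$ does. □

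Next we reduce a statement $u\sim_Z v$ to smaller ones by looking at its largest node.

**Lemma 5.2.** *Consider any DAG with a topological sorting. Let $u,v\notin Z$ be distinct, and let $t$ be the largest node of $Z\cup\{u,v\}$.*

*(a) If $t=v$, then $u\sim_Z v$ iff $u\sim_Z a$ for some parent $a$ of $v$.*

*(b) If $t\in Z$ and $Y=Z\setminus\{t\}$, then $u\sim_Z v$ iff $u\sim_Y v$ or $u\sim_Y t\sim_Y v$.*

*Proof.* By (O2), none of the open ways in question visits a node larger than $t$. So all their edges at $t$ point into $t$.

(a) An open way from $u$ to $v$ ends with an edge $a\to v$. The node $a$ is not a collider at this position, so dropping the edge leaves an open way. The converse is (O1).

(b) A $Y$-open way as above cannot have $t$ as an inner node, since it would be a collider outside $Y$. Hence the $Y$-open ways from $u$ to $v$ are exactly the $Z$-open ones that avoid $t$. If a $Z$-open way visits $t$, its parts up to the first visit and from the last visit are $Y$-open. Conversely, $Y$-open ways from $u$ to $t$ and from $t$ to $v$ meet in a collider at $t$, so together they form a $Z$-open way. □

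### 5.2 Proof of correctness

We come to the key step, which replaces Lemma 6.2 and Theorem 6.2 of [13].

**Theorem 5.1.** *If $D\in\mathcal F$ and $D'$ is a DAG with $D\subseteq D'\subseteq H$, then $D'\in\mathcal F$.*

*Proof.* Number the nodes by a topological sorting of $D'$, which is also one of $D$. Write $\sim$ for the relation in $D$ and $\sim'$ for the one in $D'$. Open ways of $D$ are open in $D'$, so it suffices to show

$$u\sim'_Z v\ \Longrightarrow\ u\sim_Z v\qquad\text{for } |Z|\le k.$$

We use induction on the sum of the nodes in $Z\cup\{u,v\}$. The case $u=v$ is trivial. So let $u<v$, and let $t$ be the largest node of this set.

1. Let $t=v$. By Lemma 5.2(a), $u\sim'_Z a$ for some arc $a\to v$ of $D'$. Since $a<v$, induction gives $u\sim_Z a$. Since the arc is in $H$, Lemma 5.1 gives $u\sim_Z v$.
2. Let $t\in Z$ and $Y=Z\setminus\{t\}$. By Lemma 5.2(b), $u\sim'_Y v$ or $u\sim'_Y t\sim'_Y v$. Each of these three statements involves a proper subset of $Z\cup\{u,v\}$. Induction gives $u\sim_Y v$ or $u\sim_Y t\sim_Y v$. Lemma 5.2(b), now applied to $D$, gives $u\sim_Z v$. □

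It remains to treat arcs of $H$ that would close a cycle. As in [13] (Theorem 4.2 and Lemma 6.3), the opposite arc can be used instead.

**Theorem 5.2.** *Every edge maximal $D\in\mathcal F$ has the skeleton of $H$.*

*Proof.* We know that $D\subseteq H$. By Theorem 5.1 and maximality, $D$ contains every arc of $H$ whose addition creates no cycle.

So let $a\to b\in H$ create a cycle, that is, let $D$ contain a causal path $p$ from $b$ to $a$. Adding $b\to a$ creates no cycle. It therefore suffices to show $b\to a\in H$, which we do with Lemma 5.1.

Let $u\sim_Z b$, where $a\notin Z$ and $|Z|\le k$. From $a\sim_Z a$ and $a\to b\in H$ we get $a\sim_Z b$. If $p$ avoids $Z$, take the way $p$. Otherwise follow $p$ to its first node in $Z$, return along the same edges to $b$, and continue on a $Z$-open way to $a$. In both cases we have a $Z$-open way from $b$ to $a$ that begins with an edge out of $b$. By (O1), $u\sim_Z a$. □

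Together with Theorem 4.1, this yields the first main result.

**Theorem 5.3.** *Let $\mathcal I$ be a DAG-representable set of CIs of order at most $k$, and let $G$ be the output of Algorithm 1.*

1. *The edge maximal faithful DAGs form one Markov equivalence class, and $G$ is its CPDAG.*
2. *They are exactly the consistent extensions of $G$, and also exactly those of $H$.*
3. *$G$ is the representation of $\mathcal F$.*

*Proof.* Let $D$ be any edge maximal faithful DAG. Theorems 5.2 and 4.1 give $G=D^*\subseteq H\subseteq P(D)$. So $G$ and $H$ have the skeleton and the v-structures of $D$. By Theorem 2.1, the consistent extensions of either graph are the members of $[D]$. In particular, $[D]$ does not depend on the choice of $D$, so it contains all edge maximal faithful DAGs.

Conversely, a member of $[D]$ is faithful and has the skeleton of $H$. As $H$ contains every faithful DAG, this member is edge maximal. This proves 1 and 2.

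Every faithful DAG lies in an edge maximal one. Hence $\bigcup\mathcal F=\bigcup[D]=G$, which is 3. □

The results on marginal independences in Section 5 of [13] follow as a special case.

**Corollary 5.1.** *For $k=0$, the representation consists of the arcs $a\to b$ with $\mathrm{Bd}(a)\subseteq\mathrm{Bd}(b)$.*

*Proof.* By Lemma 5.1, these arcs form $H$. Undirected edges correspond to equal sets and directed edges to strict inclusions. By transitivity, no premise of a Meek rule occurs in $H$. Hence $G=H$. □

## 6 The OPPC algorithm

For the second main result we again only have to check the skeleton. This is done by the usual argument for the PC algorithm [10].

**Theorem 6.1.** *If $\mathcal I$ consists of all d-separations of a DAG $D$, then Algorithm 2 returns $D^*$, the CPDAG of the class $\mathcal F=[D]$.*

*Proof.* Let $H(\mathcal S)$ be the graph before step 4. By Lemma 4.1(a), the current graph contains $D$ throughout steps 1 to 3.

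Fix a topological sorting of $D$. Let $a<b$ be nonadjacent in $D$, and let $Z$ be the set of parents of $b$. No $Z$-open way ends in $Z$, so Lemma 5.2(a) gives $(a\perp\!\!\!\perp b\mid Z)\in\mathcal I$.

Suppose $a$ and $b$ are adjacent in $H(\mathcal S)$. Then $Z\subseteq N(b)\setminus\{a\}$ holds at all times. So the algorithm reaches $l=|Z|$, where the search for the pair $(b,a)$ succeeds and removes both arcs. This is a contradiction.

Hence $H(\mathcal S)$ has the skeleton of $D$, and Theorem 4.1 applies. □

## 7 Discussion

The table shows where the proof has become simpler.

| Step | In [13] | Here |
|---|---|---|
| Adding arcs preserves faithfulness | Paths with prescribed arrowheads, then two rerouting constructions (Lemma 6.2, Theorem 6.2) | One induction on the largest node (Lemma 5.2, Theorem 5.1) |
| Skeleton | Theorem 4.2, Lemma 6.3 and three cases in Theorem 6.3 | One detour (Theorem 5.2) |
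| V-structures | One proof per algorithm, each with a case for incompatible nodes (Theorems 6.4, 7.2) | Lemma 4.1(b), for both algorithms |

The bound $|Z|\le k$ entered only in case 2 of Theorem 5.1, where $Z\setminus\{t\}$ must again be an admissible conditioning set. Theorem 5.3 therefore holds, with the same proof, for every family of conditioning sets that is closed under taking subsets. Lee et al. [4] study causal discovery from prescribed collections of conditioning sets. It would be interesting to know for which other collections the union of the faithful DAGs is still a CPDAG.

## References

[1] Antti Hyttinen, Frederick Eberhardt, and Matti Järvisalo. Constraint-based causal discovery: Conflict resolution with answer set programming. In *Proceedings of UAI*, 2014.

[2] Murat Kocaoglu. Characterization and learning of causal graphs with small conditioning sets. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2301.09028.

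[3] Jan T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8(6):817–840, 2002.

[4] Kenneth Lee, Bruno Ribeiro, and Murat Kocaoglu. Constraint-based causal discovery from a collection of conditioning sets. In *Proceedings of UAI*, PMLR 286:2486–2516, 2025.

[5] Alex Markham, Danai Deligeorgaki, Pratik Misra, and Liam Solus. A transformational characterization of unconditionally equivalent Bayesian networks. In *Proceedings of PGM*, 2022. arXiv:2203.00521.

[6] Christopher Meek. Causal inference and causal explanation with background knowledge. In *Proceedings of UAI*, pages 403–410, 1995.

[7] Judea Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[8] Judea Pearl and Nanny Wermuth. When can association graphs admit a causal interpretation? In *Selecting Models from Data*, pages 205–214. Springer, 1994.

[9] Ross D. Shachter. Bayes-ball: The rational pastime. In *Proceedings of UAI*, pages 480–487, 1998.

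[10] Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

[11] Johannes Textor, Alexander Idelberger, and Maciej Liśkiewicz. Learning from pairwise marginal independencies. In *Proceedings of UAI*, pages 882–891, 2015.

[12] Thomas Verma and Judea Pearl. Equivalence and synthesis of causal models. In *Proceedings of UAI '90*, pages 255–270, 1991.

[13] Marcel Wienöbst. *Constraint-based causal structure learning exploiting low-order conditional independences*. Master's thesis, Universität zu Lübeck, 2019.

[14] Marcel Wienöbst and Maciej Liśkiewicz. Recovering causal structures from low-order conditional independencies. In *Proceedings of AAAI*, 2020. Extended version: arXiv:2010.02675.

[15] Marcel Wienöbst and Maciej Liśkiewicz. An approach to reduce the number of conditional independence tests in the PC algorithm. In *KI 2021: Advances in Artificial Intelligence*, pages 276–288. Springer, 2021.
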